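\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{open}{Open Question}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\B}[1]{\textbf{#1}}

\begin{document}
\title{Balanced Sequences of Permutations Via Three Short Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
On each of $n$ days, the same $n$ ranked items are handed to $n$ players, one
item per player. Adams and Segal-Halevi asked how fair the accumulated bundles
can be after each day. We give short proofs of their three general results.

First, a top-balanced latin square exists for every $n$. We build it by a single
rule, applied on every day: on day $t$, hand the best $\floor{n/t}$ items to the
players whose best item so far is worst. The proof needs only Hall's marriage
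theorem, and has no exceptional values of $n$. It also shows that the top-left
$k\times t$ rectangle contains $\min(n,kt)$ different labels for all $k,t\leq n$.

Second, the stronger balance conditions fail for large $n$. One count of the
first four days excludes full balance for $n>49$ and weak full balance for
$n>84$; the previous bounds were $61$ and $108$.

Third, weak full balance implies ordinal proportionality up to one item (PROP1)
after each day, for additive valuations. This reduces to comparing a sum with an
integral.
\end{abstract}

\section{Introduction}
An office has $n$ employees and $n$ parking spaces, some close to the entrance
and some far from it. The spaces are reassigned every morning. A rotation gives
everybody every space within $n$ days, but it may leave one employee at the far
end of the lot for weeks. One would like more: within two days everybody should
have parked in the better half, within three days in the better third, and so on.

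Adams and Segal-Halevi \cite{AS} call such a schedule \emph{top-balanced}, and
prove three general results about this condition and its stronger versions.
Top-balance can always be combined with giving everybody every item once (their
Theorem~1). The stronger versions are unattainable for large $n$ (their Theorem~3
and Proposition~3). When attainable, they imply approximate proportionality after
each day (their Theorem~5, which they refer to as their main theorem). We reprove
all three at full strength.

The existence theorem has the most involved proof in \cite{AS}. That proof has
three stages, relies on a completability criterion for latin rectangles,
distinguishes several ranges of days as well as the parity of $n$, and covers
$n\leq 11$ by examples, some found by computer. The theorem also follows from
earlier work of Wanless and Zhang \cite{WZ}, which builds on a separate
construction \cite{DPSW} and covers $n<14$ by examples. In our proof, one rule
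serves for all days and all $n$, and nothing is quoted except the marriage
theorem.

Section~\ref{sec:setting} fixes the notation.
Sections~\ref{sec:top}--\ref{sec:prop} contain the three proofs, which are
independent of each other. Section~\ref{sec:open} states what they leave
undecided, and Section~\ref{sec:related} compares them with earlier work.

\section{Setting}
\label{sec:setting}
We use the notation of \cite{AS}. The items are $[n]=\{1,\ldots,n\}$, numbered
from best to worst. Items $1,\ldots,k$ are the \emph{top-$k$ items}. A
\emph{permutation sequence} specifies, for each \emph{day} $t\in[n]$, a bijection
between the items and a set $N$ of $n$ players. The \emph{bundle} $Z_i^t$ is the
multiset of items that player $i$ receives on days $1,\ldots,t$. The union of all
bundles, $Z_N^t$, consists of $t$ copies of each item. We list the elements of a
multiset $Z$ as $Z[1]\leq Z[2]\leq\cdots$.

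We draw a sequence as a table whose entry in row $k$ and column $t$ is the
recipient of item $k$ on day $t$. The table is a \emph{latin square} exactly when
nobody receives the same item twice.

\section{Serving the Worst-Off First: Top-Balance}
\label{sec:top}
\begin{definition}
A permutation sequence is \emph{top-balanced} if $Z_i^t[1]\leq\ceil{n/t}$ for all
$i\in N$ and $t\in[n]$.
\end{definition}

In $t$ days, the top-$k$ items can reach at most $\min(n,kt)$ players. We attain
this bound for all $k$ and $t$ together.

\begin{theorem}
\label{thm:top}
For every $n\geq1$ there is an $n\times n$ latin square in which, for all
$k,t\in[n]$, exactly $\min(n,kt)$ players own a top-$k$ item after day $t$. In
particular, taking $k=\ceil{n/t}$, this latin square is top-balanced.
\end{theorem}

The marriage theorem \cite{PHall} states that a bipartite graph with sides of
equal size has a perfect matching if every set $X$ of vertices on the first side
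has at least $|X|$ neighbors. We recall two textbook consequences.

\begin{lemma}
\label{lem:match}
Let $G$ be a bipartite graph with $m$ vertices on each side.

(a) If $G$ is regular, then each of its edges lies in a perfect matching.

(b) If all degrees are at least $m/2$, then $G$ has a perfect matching.
\end{lemma}
\begin{proof}
(a) If the degree is $D\geq1$, the $D|X|$ edges leaving $X$ reach at least $|X|$
vertices, so there is a perfect matching. Deleting it leaves a regular graph;
repeat until all edges are used.

(b) A nonempty set $X$ has at least $m/2$ neighbors, which suffices if
$|X|\leq m/2$. If $|X|>m/2$, every vertex on the other side has a neighbor in
$X$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:top}]
On each day $t=1,\ldots,n$, put $q=\floor{n/t}$ and apply the following rule
(Table~\ref{tab:example} shows an example).
\begin{quote}
Line up the players according to the best item they own, with the worst-off in
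front. Break ties arbitrarily; on day $1$ everybody is tied. Give items
$1,\ldots,q$ to the first $q$ players, in this order. Assign the other items in
any way that gives nobody an item they already own.
\end{quote}
The point of this order is that, for every $k$, the players with no top-$k$ item
stand ahead of all the others.

\paragraph{\textbf{Step 1: The rule yields a latin square.}}
Suppose that nobody received an item twice before day $t$. Join each player to
the items that the player does not yet own. In this bipartite graph, each vertex
misses exactly $t-1$ vertices of the other side. Since $qt\leq n$,
\begin{align}
\label{eq:room}
q(t-1)\leq n-q.
\end{align}
At most $q(t-1)$ players own a top-$q$ item, so by \eqref{eq:room} the first $q$
players in line own none. Thus the $q$ prescribed pairs are edges. We must extend
them to a perfect matching.

If $q=1$, use Lemma~\ref{lem:match}(a). If $q\geq2$, delete the $q$ matched
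players and items. This leaves $m=n-q$ vertices on each side, and
\eqref{eq:room} gives $t-1\leq m/2$, so Lemma~\ref{lem:match}(b) applies.

\paragraph{\textbf{Step 2: The top items spread at full speed.}}
Fix $k$, and say that a player with no top-$k$ item is \emph{waiting}. We show by
induction that $\max(0,n-kt)$ players are waiting after day $t$. This is true for
$t=0$, and stays true once nobody is waiting. So suppose that day $t$ begins with
$w=n-k(t-1)>0$ waiting players. At most $r=\min(k,w)$ of them can stop waiting on
that day. Moreover,
\[
rt=r(t-1)+r\leq k(t-1)+w=n,
\]
so $r\leq q$. Hence the first $r$ players in line, who are all waiting, receive
items $1,\ldots,r$, which are all top-$k$ items. This leaves
$w-r=\max(0,n-kt)$ players waiting. \qed
\end{proof}

\begin{table}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
\B1 & \B7 & \B4 & \B5 & \B2 & \B3 & \B6\\
\B2 & \B6 & \B3 & 1 & 4 & 5 & 7\\
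\B3 & \B5 & 1 & 2 & 6 & 7 & 4\\
\B4 & 1 & 2 & 3 & 7 & 6 & 5\\
\B5 & 2 & 6 & 7 & 1 & 4 & 3\\
\B6 & 3 & 7 & 4 & 5 & 1 & 2\\
\B7 & 4 & 5 & 6 & 3 & 2 & 1\\
\hline
\end{tabular}
\end{center}
\caption{One outcome of the rule for $n=7$. Bold entries come from the line; the
others come from the matchings.}
\label{tab:example}
\end{table}

\section{Counting the First Four Days: Full-Balance}
\label{sec:full}
The stronger conditions of \cite{AS} constrain every item in a bundle, and not
just the best one.

\begin{definition}
A permutation sequence is \emph{fully-balanced} if $Z_i^t[j]\leq\ceil{jn/t}$ for
all $i\in N$ and $1\leq j\leq t\leq n$. It is \emph{weakly fully-balanced} if,
for the same $i,j,t$,
\begin{align}
\label{eq:weak}
Z_i^t[j]\leq\floor{jn/t+1}.
\end{align}
\end{definition}
The first condition implies the second. For large $n$, both break down by
day~$4$.

\begin{theorem}
\label{thm:none}
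No fully-balanced sequence exists for $n>49$, and no weakly fully-balanced
sequence exists for $n>84$.
\end{theorem}
\begin{proof}
Take a sequence of either kind, with $n\geq4$. Let $a\geq b\geq d$ be the bounds
that its definition places on $Z_i^2[1]$, $Z_i^3[1]$ and $Z_i^4[1]$. The bound on
$Z_i^4[2]$ is again $a$, so everybody gets at least two top-$a$ items in the first
four days.

At least $n-2b-d$ players get no top-$b$ item on days $1$ and $2$, and no top-$d$
item on day $3$. Each of them must get a top-$a$ item on day $1$ or $2$, a top-$b$
item on day $3$, and a top-$d$ item on day $4$. That makes three top-$a$ items.
Only $4a$ top-$a$ items are handed out in four days, so
\[
4a\geq 2n+(n-2b-d).
\]
In terms of the rounding errors $\alpha=2a-n$, $\beta=3b-n$ and $\delta=4d-n$,
this reads
\begin{align}
\label{eq:errors}
n\leq 24\alpha+8\beta+3\delta.
\end{align}
Under full balance, $\alpha,\beta,\delta$ are at most $1,2,3$ respectively, so
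$n\leq49$. Under weak full balance they are at most $2,3,4$, so $n\leq84$. \qed
\end{proof}

\begin{remark}
In \cite{AS} there is a separate bound for each residue of $n$ modulo $6$. These
follow from \eqref{eq:errors} too. The residue determines $\alpha$, $\beta$ and
the parity of $\delta$; substituting the largest possible $\delta$ gives
Table~\ref{tab:bounds}.
\end{remark}

\begin{table}
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
$n \bmod 6$ & 0 & 1 & 2 & 3 & 4 & 5\\
\hline\hline
Full balance, from \cite{AS} & 6 & 61 & 14 & 45 & 22 & 53\\
Full balance, from \eqref{eq:errors} & 6 & 49 & 14 & 33 & 22 & 41\\
\hline
Weak full balance, from \cite{AS} & 108 & 61 & 92 & 69 & 100 & 53\\
Weak full balance, from \eqref{eq:errors} & 84 & 49 & 68 & 57 & 76 & 41\\
\hline
\end{tabular}
\end{center}
\caption{Upper bounds on the values of $n$ that admit a balanced sequence.}
\label{tab:bounds}
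\end{table}

\section{A Sum and an Integral: Proportionality}
\label{sec:prop}
Now give the items real values $v(1)\geq\cdots\geq v(n)$, of any sign, and let the
value of a multiset be the sum of the values of its elements.

\begin{definition}
A permutation sequence is \emph{perpetually ordinally PROP1} if, for every such
$v$, every $t\in[n]$ and every $i\in N$, the bundle $Z_i^t$ can be made worth at
least $v(Z_N^t)/n$ by replacing at most one of its items.
\end{definition}

\begin{theorem}
\label{thm:prop}
Every weakly fully-balanced sequence, and hence every fully-balanced sequence, is
perpetually ordinally PROP1.
\end{theorem}
\begin{proof}
Let $Z=Z_i^t$, and define $g(x)=v(\floor{xn/t+1})$ for $0\leq x<t$. This function
is non-increasing, and spends an interval of length $t/n$ on each item. Replace
the worst item of $Z$ by item $1$. By \eqref{eq:weak}, the new bundle is worth
\[
v(1)+\sum_{j=1}^{t-1}v(Z[j])\geq\sum_{j=0}^{t-1}g(j)\geq\int_0^t g(x)\,dx
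=\frac tn\sum_{k=1}^n v(k)=\frac{v(Z_N^t)}{n},
\]
as required. \qed
\end{proof}

\begin{remark}
Like the proof in \cite{AS}, this proof adds item $1$ even if the player already
owns a copy. The theorem remains true if the added item has to be new to the
player. If $Z$ contains every item, then $t=n$ and $v(Z)=v(Z_N^t)/n$. Otherwise,
add the best missing item $h$, and then drop a worst item (possibly $h$ itself).
Call the result $Y$. Let $0\leq j<t$ and $k=\floor{jn/t+1}\geq j+1$. If $h\leq k$,
then $h$ joins at least $j$ top-$k$ items of $Z$. If $h>k$, then $Z$ already
contains $1,\ldots,k$. Either way $Y[j+1]\leq k$, so
$v(Y)\geq\sum_{j=0}^{t-1}g(j)$ as before.
\end{remark}

\begin{remark}
Appendix~E of \cite{AS} allows each player a different ranking and valuation.
There, receiving the number $p$ means being the $p$-th to pick an item on that
day. To cover this case, fix a player and number the items by that player's own
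ranking. When picking in position $p$, the player gets a top-$p$ item, since only
$p-1$ items are gone. So the bundle actually picked satisfies \eqref{eq:weak}.
The arguments above use \eqref{eq:weak} for this one bundle only, and apply
unchanged.
\end{remark}

\section{The Remaining Values of $n$: Open Question}
\label{sec:open}
The examples in \cite{AS}, which we have neither used nor rederived, give full
balance for $n\leq11$ and weak full balance for $n=12$. Inequality
\eqref{eq:errors} looks at four days only, and we do not claim that it is
sufficient.

\begin{open}
Which $n$ between $13$ and $84$ admit a weakly fully-balanced sequence?
\end{open}

Our arguments do not address the question in \cite{AS} on proportionality up to
two items.

\section{Related Work}
\label{sec:related}
We discuss only the work that bears on the proofs; see \cite{AS} for the wider
literature on repeated fair division.

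\paragraph{Balanced sequences.}
The model and the fairness notions are those of Adams and Segal-Halevi \cite{AS},
and each of our proofs owes an idea to theirs. Their construction also gives top
items to players who still lack them, and then completes the columns. Sorting the
players and prescribing exactly $\floor{n/t}$ items removes the case analysis from
both tasks. Their impossibility proofs use the same four constraints as
Theorem~\ref{thm:none}, but follow intersections of sets of players from day to
day, where we count the top-$a$ items once. The exchange in
Theorem~\ref{thm:prop} is theirs; the integral takes the place of their bijection
between cloned multisets, which is built separately according to whether $t$
divides $n$.

\paragraph{Retransmission permutation arrays.}
Top-balance appeared earlier in connection with overlapping channel
transmissions. The transpose of a top-balanced table is what Dinitz, Paterson,
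Stinson and Wei \cite{DPSW} call a \emph{type-1 retransmission permutation array}.
They construct such arrays, not necessarily latin, of every order. Wanless and
Zhang \cite{WZ} take a partial latin square from the arrays of \cite{DPSW} and
complete it. They obtain, for every $n$, a latin square with the rectangle
property at two adjacent corners. So the existence of top-balanced latin squares
was already established in \cite{WZ}. Theorem~\ref{thm:top} concerns one corner,
and does not reprove their two-corner result.

\paragraph{Completing latin rectangles.}
Building a latin square by successive perfect matchings goes back to M.~Hall
\cite{MHall}, and Lemma~\ref{lem:match}(a) is due to K\H{o}nig. The use of
Lemma~\ref{lem:match}(b) to finish a partly filled column is also known; see
Casselgren and G\"oransson \cite[Lemmas 2.2 and 2.3]{CG}, and see Brualdi and
Csima \cite{BC} for earlier work on this extension problem. The proof in \cite{AS}
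uses a criterion of Euler \cite{Euler} at this point.

\paragraph{Priority to the worst-off.}
Serving the worst-off player first is a familiar device. As explained in
\cite{AS}, the algorithm of Biswas and Barman \cite{BB} amounts, in this setting,
to ordering the players each day by the total value of their bundles. Our rule
orders them by their best item, and so needs no numerical values.

\end{document}
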